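\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,bbm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Pointwise Approach to the Minimax Surrogate Bound for Conditional Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Goh and Rudin, which bounds the error in predicting the sign of a treatment effect by the larger of a treatment loss and a reweighted control loss. The proof rests on one observation: whenever a unit is misclassified, its two surrogate losses add up to at least $2$. A single expectation then gives the theorem, with the average of the two losses in place of their maximum. We also show that this argument covers every nonnegative surrogate for which the minimax bound on the 0-1 loss holds.
\end{abstract}

\section{Introduction}

To decide who should be treated, we would like to know whether a treatment will help a given unit, harm it, or leave it unchanged. Mistakes in such predictions cannot be counted from data, because each unit reveals only one of its two potential outcomes. Goh and Rudin \cite{GR} showed that, for binary outcomes, the rate of mistakes is at most the maximum of two quantities that can be estimated, one from each group. This minimax bound is their main result, and their Causal SVM and generalization bound are built on it. They state it for two losses, as their Theorems 1 and 2.

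This work gives a simpler proof of both statements under the same hypotheses. The only earlier proof we know of is the five-step argument in \cite{GR}. It splits each expected loss into three parts, moves common terms outside the maximum, bounds what remains by the probabilities of four events, merges these using $2\max(a,b)\ge a+b$, and reassembles the pieces. That last inequality, and the use of the surrogate's lower bounds at $0$ and $1$, are taken here from \cite{GR}. Our argument differs in two ways:

1) We add the two losses for a single unit before taking any expectation. This leaves an inequality between real numbers, with two one-line cases. No expectation is decomposed, and no maximum is carried through the calculation.

2) We obtain the bound with the average of the two losses, which can be as small as half their maximum. This form is not stated in \cite{GR}, although it can also be extracted from the intermediate estimates there. The same two cases identify exactly which surrogates are valid.

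A related line of work flips the sign of the control outcomes and treats the result as a class label, as in the transformation of Ja\'skowski and Jaroszewicz \cite{JJ}. Kallus \cite{K} observes that in a balanced trial this label is correct for a unit that responds to treatment and is a fair coin for one that does not. Our two cases reflect the same dichotomy. He assumes that treatment is never harmful and derives an exact formula for a binary misclassification loss, whereas the effect here may have either sign.

The general method is also standard. Surrogates in ordinary classification dominate the 0-1 loss pointwise. For potential outcomes, dominating a function of both outcomes by a sum of functions of one outcome each is weak Kantorovich duality, which Ji, Lei and Spector \cite{JLS} use systematically. Koch and Imai \cite{KI} show that such sums are exactly the losses whose risk is identifiable. Our contribution is to see that the minimax bound reduces to one inequality of this kind. The proofs use no result from any of these papers.

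\section{Problem Setting}

We use the model of \cite{GR}. A unit has covariates $X$ and potential outcomes $Y^T,Y^C\in\{-1,1\}$. The covariates have law $\mu_{X|T}$ in the treatment population, which is the target, and law $\mu_{X|C}$ in the control population. Given $X=x$, the outcomes have laws $\mu_{Y^T|x}$ and $\mu_{Y^C|x}$ in either population, and they may depend on each other in any way. We write $\mathbb{E}_T$ and $\mathbb{E}_C$ for expectations in the two populations. All functions are measurable.

As in \cite{GR}, control units are reweighted by the Radon--Nikodym derivative
\[
\rho=\frac{d\mu_{X|T}}{d\mu_{X|C}},
\]
which is written there as division by $\mu_{X|C}(X)/\mu_{X|T}(X)$.\footnote{The existence of $\rho$ is needed for the bound to be true. Let $\mu_{X|T}$ be uniform on $\{-1,1\}$ and let $\mu_{X|C}$ be concentrated at $-1$. With $Y^T=1$, $Y^C=X$, $h\equiv1$ and the hinge loss, every observed surrogate loss is $0$, yet half of the target population is misclassified.}

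A predictor is a real-valued function $h$ of the covariates. Its two conditional-difference losses at $(x,y^T,y^C)$ are
\[
l_{0-1}=\begin{cases}
\mathbbm{1}_{|h(x)|\ge1}, & y^T=y^C,\\
\mathbbm{1}_{h(x)\le0}, & y^T>y^C,\\
\mathbbm{1}_{h(x)\ge0}, & y^T<y^C,
\end{cases}
\qquad
l_{1}=\begin{cases}
\mathbbm{1}_{|h(x)|\ge1}, & y^T=y^C,\\
\mathbbm{1}_{h(x)\le-1}, & y^T>y^C,\\
\mathbbm{1}_{h(x)\ge1}, & y^T<y^C.
\end{cases}
\]
Comparing the rows shows that $l_1\le l_{0-1}$. For a surrogate $l:\mathbb{R}\to[0,\infty)$, the treatment loss and the reweighted control loss are
\[
R_T(h)=\mathbb{E}_T\, l(-h(X)Y^T),
\qquad
R_C(h)=\mathbb{E}_C\!\left[\rho(X)\,l(h(X)Y^C)\right].
\]
Either may be infinite.

\section{A Pointwise Surrogate Bound}

The following theorem contains Theorems 1 and 2 of \cite{GR}. Those theorems bound the first and second terms of the chain, respectively, by the last.

\begin{theorem}\label{main}
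Suppose that $l(z)\ge\mathbbm{1}_{z\ge0}+\mathbbm{1}_{z\ge1}$ for all $z$. Then every predictor $h$ satisfies
\[
\mathbb{E}_T\, l_1\;\le\;\mathbb{E}_T\, l_{0-1}\;\le\;\frac{R_T(h)+R_C(h)}{2}\;\le\;\max\big(R_T(h),R_C(h)\big).
\]
\end{theorem}

The complete proof appears in the appendix. It takes the expectation of
\begin{equation}\label{point}
2\,l_{0-1}\;\le\; l(-h(x)y^T)+l(h(x)y^C),
\end{equation}
which holds because a misclassified unit pays at least $1+1$ if the treatment affects it, and at least $2+0$ if not.

The factor $1/2$ cannot be lowered. Take the hinge loss $l(z)=\max(0,1+z)$, with $Y^T=Y^C=1$ and $h\equiv1$. Then $l_1=l_{0-1}=1$, $R_T(h)=0$ and $R_C(h)=2$, so the average is exact while the maximum is twice the error.

One might expect a unit-by-unit inequality to demand more of $l$ than a bound on a maximum of expectations does. The next theorem, which is not needed for Theorem \ref{main}, shows that it does not.

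\begin{theorem}\label{converse}
For $l:\mathbb{R}\to[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathbb{E}_T\, l_{0-1}\le\max(R_T(h),R_C(h))$ for every model and every $h$.
\item[(b)] $l(z)\ge1$ for all $z\ge0$, and $l(z)+l(-z)\ge2$ for all $z\ge1$.
\item[(c)] Inequality \eqref{point} holds for all $x,y^T,y^C$ and $h$.
\end{enumerate}
Under these conditions the whole chain in Theorem \ref{main} holds.
\end{theorem}

Surrogates that meet condition (b) include:
\begin{enumerate}
\item Every $l$ allowed in Theorem \ref{main}, such as the hinge, squared, scaled logistic and exponential losses listed in \cite{GR}.
\item Every convex $l$ with $l(z)\ge\mathbbm{1}_{z\ge0}$, since $l(z)+l(-z)\ge2l(0)\ge2$.
\item In particular, the usual logistic loss $\log_2(1+e^z)$. The hypothesis in \cite{GR} excludes it, because $\log_2(1+e)<2$.
\end{enumerate}

\section{Discussion}

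We derived the minimax surrogate bound from an inequality about a single unit. The maximum enters only at the end, as an upper bound on an average. Any argument that uses Theorem 1 or 2 of \cite{GR} can use Theorem \ref{main} in its place. We do not claim that minimizing the average gives a better predictor. As Goh and Rudin point out, the maximum is insensitive to errors in the density ratio as long as the treatment loss remains the larger term, and the average lacks this property.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{main}}

Since $l\ge0$, inequality \eqref{point} holds when $l_{0-1}=0$. Suppose that $l_{0-1}=1$, and put $z=|h(x)|$.
\begin{itemize}
\item If $y^C=-y^T$, then $h(x)y^T\le0$, so the right side of \eqref{point} is $l(z)+l(z)\ge1+1$.
\item If $y^C=y^T$, then $z\ge1$, so the right side of \eqref{point} is $l(z)+l(-z)\ge2+0$.
\end{itemize}
Thus \eqref{point} always holds. Applying $\mathbb{E}_T$ gives
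\[
2\,\mathbb{E}_T\, l_{0-1}\le \mathbb{E}_T\, l(-h(X)Y^T)+\mathbb{E}_T\, l(h(X)Y^C)=R_T(h)+R_C(h),
\]
because $d\mu_{X|T}=\rho\,d\mu_{X|C}$ and the law of $Y^C$ given $X$ is the same in both populations. Finally, $l_1\le l_{0-1}$, and an average is at most a maximum. \qed

\subsection*{Proof of Theorem \ref{converse}}

The two cases above use only $2l(z)\ge2$ for $z\ge0$ and $l(z)+l(-z)\ge2$ for $z\ge1$, so (b) implies (c). Taking expectations as above, (c) gives the chain in Theorem \ref{main}, and hence (a).

Now assume (a). Let $X$ be uniform on $\{-1,1\}$ in both populations, so that $\rho=1$, and let $h\equiv z$.
\begin{itemize}
\item For $z\ge0$, take $Y^T=-1$ and $Y^C=1$. Then $l_{0-1}=1$ and $R_T(h)=R_C(h)=l(z)$, so $l(z)\ge1$.
\item For $z\ge1$, take $Y^T=Y^C=X$. Then $l_{0-1}=1$ and $R_T(h)=R_C(h)=\frac12\big(l(z)+l(-z)\big)$, so $l(z)+l(-z)\ge2$.
\end{itemize}
This proves (b). \qed

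\end{document}
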